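# Zero-Free Posteriors and Bayes-Accurate Point-Process Filtering at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian point-process filters are cheap but can fail badly after a silence. The exact Bayes filter recovers, but it carries an entire density. We show that it can be followed at polylogarithmic cost on every event record, however unlikely. For a random-walk state of fixed dimension, seen through one log-linear channel or a positively spanning population, a deterministic one-pass filter returns the likelihood, the posterior density and the predictive probabilities to relative error $\varepsilon$. Its memory and its work per nonempty bin are polylogarithmic in $1/\varepsilon$, the duration, the number of events and the noise level. Neither depends on the bin width, and continuous time is included. The reason is a Lee–Yang type theorem: in every dimension, the posterior has no zeros in a complex tube whose radius does not depend on the data. The wake-up loss is then logarithmic in the silence length, uniformly in bin width. No deterministic filter with a fixed number of logarithmic-precision registers attains comparable accuracy.

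**Index Terms.** Maximum principle, nonlinear filtering, point processes, state-space models, zero-free regions.

## I. Introduction

Gaussian point-process filters [2], [3] track a drifting event rate with a mean and a variance. Qin and Wang [1] showed what this economy costs when events resume after a silence of length $L$. The explicit update overshoots exponentially. The implicit update has logarithmic risk at a fixed bin width $\Delta$, but as $\Delta\downarrow0$ both have risk $\Omega(e^{q_cL/9}/(q_cL))$, where $q_c$ is the state noise per unit time. Their benchmark, exact Bayes, was computed on an uncertified grid and only at the coarsest bin width. We ask how much it must cost to follow that benchmark on every record.

Error bounds for score-driven filters [4], [5] concern a pseudo-true state and do not control the posterior. Projection and assumed-density filters [6], [7] have a fixed size, which cannot give worst-case accuracy (Proposition 2). Grid and Galerkin filters [8]–[10] converge under refinement, but a uniform grid must resolve a transition kernel of width $\sqrt{q_c\Delta}$ and cover a range of order $\sqrt{q_cL}$. Randomized log-concave integration [11] gives relative accuracy, but it keeps the record and has polynomial cost in its length and in $1/\varepsilon$. We know of no method whose cost is polylogarithmic in all of these quantities and in the counts. Relative accuracy is the main difficulty, because a burst can move the posterior into what had been a remote tail.

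Our contributions are the following.

- We prove that the exact posterior is zero-free in a complex tube of radius $\pi$, for all data and in all dimensions (Theorem 1).
- We show that silence widens this region, up to a negligible error, in proportion to how far the log rate has fallen (Proposition 1).
- We construct a filter of polylogarithmic cost that is uniform in bin width (Theorem 2). It has a wake-up bound of the kind that [1] rules out for the two Gaussian updates (Corollary 1).
- We prove that logarithmic memory does not suffice (Proposition 2).

For a single channel, the zero-free strip can be read off from Bondesson's theory of hyperbolically completely monotone densities [12]. The multivariate theorem and its proof appear to be new, although maximum principles in complex domains were used for other integrals by Sjöstrand and Wang [13]. Approximating the logarithm of a zero-free partition function follows Barvinok [14]. We also use the associative form of filtering [15] and the binary-counter scheme of Bentley and Saxe [16]. Appendices A–F contain the complete proofs.

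## II. Model, Kernels, and Scoring

We first describe the model and the two-point kernels that the filter stores. The state $\theta(t)\in\mathbb R^d$ is a Brownian motion with covariance $q_cI$ per unit time, and $\theta(0)\sim N(\mu,V_0I)$ with $V_0\ge0$. Channel $k\le J$ has log intensity $\eta_k(t)=\beta_k+a_k\cdot\theta(t)$, with the state scaled so that $|a_k|\le1$. Given the state, the counts in bin $j$ are independent $\operatorname{Pois}(\Delta e^{\eta_k(j\Delta)})$.

Let $[s]$ be the right end of the bin containing $s$. Continuous time is the case $\Delta=0$, $[s]=s$. For events at times $\tau_e$ on channels $k_e$, put

$$
S_t=\sum_{\tau_e\le t}\eta_{k_e}([\tau_e]),\qquad A_t=\sum_k\int_0^te^{\eta_k([s])}ds,\qquad Z_t=\mathbb E\,e^{S_t-A_t}.\tag{1}
$$

Thus $Z_t$ is the likelihood, up to a known factor $\Delta^C/C!$ for each count $C$ when $\Delta>0$. We write $\varphi_t$ for the posterior density of $\theta(t)$. Predictions are scored by log loss before the count is used.

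The filter covers two types of model.

- **Type S** has a single channel: $d=J=1$ and $a_1=1$. This is the model of [1].
- **Type P** has a positively spanning population: $\max_ka_k\cdot u\ge\gamma|u|$ for all $u$, with $\gamma>0$.

Let $g_s$ be the $N(0,sI)$ density. A *chain* consists of cumulative variances $0=s_0<s_1<\dots<s_m$ and bin likelihoods

$$
\ell_j(u)=\prod_k\operatorname{Pois}(C_{jk};\,\omega_{jk}e^{a_k\cdot u}),\qquad 0<j<m,
$$

with exposures $\omega_{jk}>0$. It is *silent* if all its counts vanish. With $u_0=x$ and $u_m=x'$, its kernel is

$$
K(x,x')=\int\prod_{j=1}^mg_{s_j-s_{j-1}}(u_j-u_{j-1})\prod_{j=1}^{m-1}\ell_j(u_j)\,du_1\cdots du_{m-1}.\tag{2}
$$

For $s_j=V_0+jq_c\Delta$ $(j\ge1)$, $K(\mu,\cdot)$ is the unnormalized predictive density of the state. Cutting a chain at a *junction* bin with likelihood $\ell$ gives

$$
K(x,x')=\int K_1(x,u)\,\ell(u)\,K_2(u,x')\,du.\tag{3}
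$$

## III. The Zero-Free Tube

Within a fixed distance of the real space, an imaginary shift of the state can only increase the modulus of a kernel.

**Theorem 1 (Zero-free tube).** *For every chain, every $d$ and all $x,u\in\mathbb R^d$, the function $K(x,\cdot)$ is entire, and*

$$
e^{|y|^2/(2s_m)}\le\frac{|K(x,u+\mathrm iy)|}{K(x,u)}\le e^{|y|^2/(2(s_m-s_{m-1}))}\qquad\text{for }|y|<\pi\frac{s_m}{s_{m-1}}.\tag{4}
$$

*In particular, for $\Delta>0$, no predictive or posterior density vanishes where $|y|<\pi$.*

*Sketch.* Under the heat flow, the complex score $v=-\nabla p/p$ solves Burgers' equation. Its drift points into the tube exactly when $w=y\cdot\operatorname{Im}v\ge0$. The quantity $w$ obeys the same transport equation with source $|\operatorname{Im}v|^2$, so it stays nonnegative. A Poisson factor adds a positive multiple of $(a\cdot y)\sin(a\cdot y)$ to $w$. ∎

The radius depends on none of the counts, the bin width, the record length or the dimension. Hence $\log K$ has rapidly convergent polynomial approximations on unit cells, even where $K$ is extremely small.

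## IV. Silence

In a type S model, a silence spreads the posterior over a range of order $\sqrt{q_cL}$, so cells of unit length would be too many.

**Proposition 1 (Widening under silence).** *Consider a silent type S chain with at most $B$ steps and exposures at most $B$. Let $R\ge1$ and $Y\ge8R$. Deleting some of its last likelihood factors gives a kernel $\tilde K$ such that*

$$
1-2B^2e^{-R}\le K(x,u)/\tilde K(x,u)\le1\qquad\text{for }x\le R,\ u\le-Y,\tag{5}
$$

$$
|\tilde K(x,u+\mathrm iy)|\ge\tfrac12\tilde K(x,u)\qquad\text{for }x,u\in\mathbb R,\ |y|\le Y/(4R).\tag{6}
$$

*Sketch.* A path that ends below $-Y$ spends its last bins at negligible rates, so those bins can be deleted. The resulting free stretch either occupies most of the chain, and then (4) gives a wide tube, or has a large variance, and then Gaussian smoothing does. ∎

Cells may therefore grow geometrically as the log rate falls.

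## V. The Filter and Wake-Up

Piecewise polynomial log kernels, merged in a balanced tree, reproduce exact Bayes. For a record of duration $T$ with $N$ events, let $B\ge3$ satisfy

$$
T,\ N,\ J,\ q_c,\ 1/q_c,\ V_0\le B,\qquad|\mu|,\ |\beta_k|\le\log B.\tag{7}
$$

The bin width does not appear in (7).

**Theorem 2 (Bayes accuracy at polylogarithmic cost).** *Fix $d$ and $\gamma$. There are a constant $c$ and a deterministic filter, given the model and $B$, with the following properties for every model of type S or P, every $\Delta\in[0,1]$ and every record satisfying (7).*

1. *It reads the nonempty bins (the events, if $\Delta=0$) once and in order.*
2. *It uses at most $cJ(\log B)^c$ bits of memory, and at most that many bit operations per nonempty bin or query.*
3. *Queried at the current time $t\in[1/B,T]$, a bin boundary if $\Delta>0$, it returns $\log Z_t$ within $1/B$. It also returns $\log\varphi_t(u)$ within $1/B$ for any requested $|u|\le\log B$.*

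*Sketch.* The filter stores $-\log K$ for $O(\log B)$ blocks. It merges two blocks by evaluating (3) at Chebyshev nodes and interpolating. A merge multiplies the error by $(\log B)^{O(1)}$, and the merge tree has depth $O(\log B)$, so a working precision of $e^{-\log^2B}$ suffices. A silence is absorbed by repeated squaring. Bins narrower than a fixed power of $1/B$ are pooled at negligible error. ∎

A predictive probability is a ratio of two likelihoods. So is a posterior mean rate, with one event added at time $t$. Both are thus obtained to relative error $O(1/B)$.

**Corollary 1 (Joint wake-up bound).** *Let $1/B\le\Delta\le1$. At a cost of the same form, the filter issues predictive probabilities, summing to at most one, whose cumulative log loss exceeds that of exact Bayes by at most $1/B$ on every record satisfying (7).*

*In type S with $\beta_1=0$, let a silence of length $L\ge2$ be followed by a window of fixed length containing $N$ events. Against an oracle with rate $0$ in the silence and $\Lambda$ in the window, the excess loss is at most*

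$$
\tfrac32\log L+c'(1+N),\tag{8}
$$

*where $c'$ depends on none of $\Delta$, $L$ and $B$.*

The power of $\log B$ in the memory bound cannot be lowered to one.

**Proposition 2 (No fixed number of registers).** *For every $\kappa$ and all large $B$, there is a type S model with $\Delta=1$ with the following property. Every deterministic filter that keeps at most $\kappa\log B$ bits between bins errs by more than $B^{1/4}$ in some log predictive probability, on some record satisfying (7).*

## VI. Conclusion

For these models, following exact Bayes on every record takes polylogarithmic memory and time, and more than logarithmic memory. Wake-up overshoot is therefore avoidable at small asymptotic cost, at every bin width. The exponent $c$ given by our proof is large and grows with $d$, and we make no claim about practical speed. General linear state dynamics remain open, as does Theorem 2 for multichannel models that are not positively spanning.

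## Appendix A. Conventions

This appendix collects the cited facts and the size conventions.

- **(F1)** [17] Marginals of log-concave functions are log-concave, so every kernel is log-concave. A density on $\mathbb R$ proportional to a Gaussian of variance $\sigma^2$ times a log-concave function has variance at most $\sigma^2$.
- **(F2)** [18] For $d=1$, the normalized integrand of (2), with or without its likelihood factors, is multivariate totally positive of order two. Under it, two coordinatewise increasing functions, or two decreasing ones, have nonnegative covariance.
- **(F3)** [19] A polynomial $P$ of degree $D$ satisfies $\max|\nabla P|\le(4D^2/w)\max|P|$ on a convex body of minimal width $w$.

If $U$ is the Brownian bridge from $x$ to $x'$ on $[0,s_m]$, then

$$
K(x,x')=g_{s_m}(x'-x)\,\mathbb E\prod_j\ell_j(U(s_j)).\tag{9}
$$

Reversing a chain exchanges its endpoints, so Theorem 1 and Proposition 1 apply to either argument.

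We may assume that $B$ is large in terms of $d$ and $\gamma$. Put

$$
b=\log B,\qquad\delta=e^{-b^2},\qquad R=\lceil b^3\rceil,\qquad H=\lceil7b\rceil.
$$

Real inputs are read, and elementary functions evaluated, to $b^{O(1)}$ bits.

A chain is *admissible* if $m$, $s_m$, $J$ and all counts are at most $B$, all steps $s_j-s_{j-1}$ are at least $1/B$, and all exposures lie in $[1/B,B]$. For such a chain,

$$
\exp\{-B^5(1+|x|^2+|x'|^2)\}\le K(x,x')\le g_{s_m}(x'-x)\le B^d.\tag{10}
$$

The upper bound uses $\ell_j\le1$. For the lower bound, restrict each interior $u_j$ to the unit ball, where $-\log\ell_j\le B^3$.

## Appendix B. The Zero-Free Tube

This appendix identifies a class of functions preserved by the heat flow and deduces Theorem 1.

Write $z=x+\mathrm iy$. Let $\mathcal H_r$ consist of the functions $p=e^{-f}$, where $f$ is holomorphic on the tube $\{|y|<r\}$, real on $\mathbb R^d$, has bounded gradient, and satisfies

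$$
y\cdot\operatorname{Im}\nabla f(x+\mathrm iy)\ge0.
$$

Since $\frac{d}{ds}\log|p(x+\mathrm isy)|=y\cdot\operatorname{Im}\nabla f(x+\mathrm isy)$, every member obeys

$$
|p(x+\mathrm iy)|\ge p(x).\tag{11}
$$

The class is closed under products. For $0<\rho\le1$ and real $x_0$, the substitution $z\mapsto\rho z+x_0$ maps it into $\mathcal H_{r/\rho}\subset\mathcal H_r$.

### A. A minimum principle

**Lemma 1.** *Let $h(t,x,y)$ be bounded and continuous on $[0,t_0]\times\mathbb R^d\times\{|y|\le\rho\}$, smooth for $t>0$, and nonnegative at $t=0$. Suppose that*

$$
\partial_th-\tfrac12\sum_j\partial_{x_j}^2h+\alpha\cdot\nabla_xh+\beta\cdot\nabla_yh+\zeta h\ge0,
$$

*where $\alpha,\beta,\zeta$ are bounded and $y\cdot\beta\ge0$ on $|y|=\rho$. Then $h\ge0$.*

*Proof.* For large $\kappa$ and any $\epsilon>0$, the function $h_\epsilon=h+\epsilon e^{\kappa t}(1+|x|^2)$ satisfies the inequality strictly. It is positive at $t=0$ and for large $|x|$.

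Suppose it vanishes somewhere, and take a zero with the smallest $t$. There $\partial_th_\epsilon\le0$, $\nabla_xh_\epsilon=0$ and $\partial_{x_j}^2h_\epsilon\ge0$. Also $\nabla_yh_\epsilon=-\nu y$ with $\nu\ge0$, and $\nu=0$ unless $|y|=\rho$. Every term on the left is then nonpositive, which is a contradiction. Let $\epsilon\downarrow0$. ∎

### B. Invariance under the heat flow

**Lemma 2.** *Let $W$ be a standard Brownian motion in $\mathbb R^d$. If $p\in\mathcal H_r$, then $p_t(z)=\mathbb E\,p(z+W_t)$ belongs to $\mathcal H_r$ for every $t>0$.*

*Proof. Step 1: short times.* Let $|\nabla f|\le M$. Choose $t_0=t_0(M,d)>0$ with $\mathbb Ee^{M|W_{t_0}|}\le3/2$. For $t\le t_0$, the function $p_t$ is holomorphic and $|p_t/p-1|\le1/2$. It therefore has a holomorphic logarithm that is real on $\mathbb R^d$. The field $v=-\nabla p_t/p_t$ satisfies $|v|\le3M$, is continuous up to $t=0$, and is smooth for $t>0$.

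*Step 2: the equation.* The heat equation gives

$$
\partial_tv=\tfrac12\sum_j\partial_{z_j}^2v-\sum_jv_j\partial_{z_j}v.
$$

On holomorphic functions, $v_j\partial_{z_j}=(\operatorname{Re}v_j)\partial_{x_j}+(\operatorname{Im}v_j)\partial_{y_j}$. Hence $\mathcal Dv=0$ for the real operator

$$
\mathcal D=\partial_t-\tfrac12\sum_j\partial_{x_j}^2+\operatorname{Re}v\cdot\nabla_x+\operatorname{Im}v\cdot\nabla_y.
$$

Since $\mathcal Dy=\operatorname{Im}v$, the function $w=y\cdot\operatorname{Im}v$ satisfies

$$
\mathcal Dw=|\operatorname{Im}v|^2\ge0.
$$

*Step 3: the sign of $w$.* Fix $\rho<r$ and write $\operatorname{Im}v\cdot\nabla_yw=\beta\cdot\nabla_yw+\zeta w$, where

$$
\beta=\operatorname{Im}v-\frac{w\,y}{\rho^2},\qquad\zeta=\frac{y\cdot\nabla_yw}{\rho^2}.
$$

Both are bounded on $|y|\le\rho$, by Cauchy's estimates, and $y\cdot\beta=0$ on $|y|=\rho$. Lemma 1 gives $w\ge0$.

*Step 4: iteration.* Because $w\ge0$, Lemma 1 now applies with $\beta=\operatorname{Im}v$ and $\zeta=0$. Apply it to $M-\operatorname{Re}(\bar e\cdot v)$ for each complex unit vector $e$. This gives $|v|\le M$. Letting $\rho\uparrow r$, we find that $p_t\in\mathcal H_r$ for $t\le t_0$, with the same gradient bound $M$. The argument therefore repeats with the same $t_0$. ∎

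### C. Proof of Theorem 1

We have $|g_s(u+\mathrm iy)|=e^{|y|^2/(2s)}g_s(u)$. Applied to the last step of (2), this shows that $K(x,\cdot)$ is entire and gives the upper bound. It also settles the case $m=1$.

For the lower bound, fix $r<\pi$. Replace each Poisson factor, of mean $\lambda=\omega e^{a\cdot z}$, by the negative binomial probability

$$
\binom{C+n-1}{C}(\lambda/n)^C(1+\lambda/n)^{-n-C}.
$$

Its negative logarithm has gradient $a\{-C+(n+C)\lambda/(n+\lambda)\}$, which is bounded on $|y|<r$. The imaginary part of $\lambda/(n+\lambda)$ has the sign of $\sin(a\cdot y)$, which is the sign of $a\cdot y$. So the modified $\ell_j$ belong to $\mathcal H_r$.

Let $P_j(u)=\mathbb E[\prod_{l<j}\ell_l(U(s_l))\mid U(s_j)=u]$ and $\rho_j=s_j/s_{j+1}$. Running the bridge backward gives $P_1=1$ and

$$
P_{j+1}(z)=\bigl((\ell_jP_j)*g_{s_j(1-\rho_j)}\bigr)\bigl(\rho_jz+(1-\rho_j)x\bigr).\tag{12}
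$$

The convolution agrees on $\mathbb R^d$, and hence on the tube, with the heat flow of Lemma 2. By induction, $P_m\in\mathcal H_{r/\rho_{m-1}}$, so $P_m$ satisfies (11) for $|y|<r/\rho_{m-1}$.

As $n\to\infty$, the modified factors converge to the Poisson ones on $\mathbb R^d$ and remain in $[0,1]$. By dominated convergence in (12), $P_m(z)$ converges at every complex $z$, and (11) passes to the limit. Let $r\uparrow\pi$ and use $K(x,z)=g_{s_m}(z-x)P_m(z)$. ∎

## Appendix C. Silence

This appendix proves Proposition 1. Write $t=s_m$, and let $\sigma(s)^2=s(t-s)/t$ be the bridge variance. The function $(t/s)(1+\sigma(s))$ decreases from $\infty$ to $1$ on $(0,t]$. Define $\tau\in(0,t)$ by

$$
\frac t\tau\bigl(1+\sigma(\tau)\bigr)=\frac Y{2R},\tag{13}
$$

and delete the factors with $s_j>\tau$.

*Proof of (5).* For $s\ge\tau$, the bridge mean is at most $R-(s/t)Y\le-R-2R\sigma(s)$. Hence $\Pr\{U(s)>-R\}\le e^{-2R^2}$. Every factor $\ell_j(u)=\exp(-\omega_je^u)$ is decreasing, so (9) and (F2) give

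$$
1\ge\frac K{\tilde K}\ge\mathbb E\prod_{s_j>\tau}\ell_j(U(s_j))\ge1-B\bigl(e^{-2R^2}+Be^{-R}\bigr)\ge1-2B^2e^{-R}.
$$

*Proof of (6).* Theorem 1, applied to $\tilde K$, gives (6) for $|y|\le t/\tau$. For a second range, write

$$
\tilde K(x,z)=\int\Psi(\xi)\,g_\tau(\xi-x)\,g_{t-\tau}(z-\xi)\,d\xi,
$$

where $\Psi(\xi)$ is the expected product of the retained factors given $U(\tau)=\xi$. It is log-concave by (F1). Let $\Xi$ have density proportional to this integrand at $z=u$. Then $\operatorname{Var}\Xi\le\sigma(\tau)^2$ by (F1), and

$$
\frac{|\tilde K(x,u+\mathrm iy)|}{\tilde K(x,u)}\ge\bigl|\mathbb Ee^{\mathrm iy\Xi/(t-\tau)}\bigr|\ge1-\frac{y^2\sigma(\tau)^2}{2(t-\tau)^2}.
$$

This is at least $1/2$ for $|y|\le(t-\tau)/\sigma(\tau)=t\sigma(\tau)/\tau$. By (13), the larger of $t/\tau$ and $t\sigma(\tau)/\tau$ is at least $Y/(4R)$. ∎

## Appendix D. The Filter

This appendix proves Theorem 2. We reduce the problem to admissible chains, show how to merge their approximate kernels, and schedule the merges.

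### A. Removing the bin width

**Lemma 3.** *There is a constant $c_0\ge1$ such that the following holds with $\Delta_0=B^{-c_0}$, under (7) and for $t\in[1/B,T]$. In (1), use for $[\cdot]$ either of two measurable maps of $[0,t]$ into itself that move each point by at most $2\Delta_0$. Then the two values of $\log Z_t$ differ by at most $B^{-2}$. So do the two values of $\log(Z_t\varphi_t(u))$, for $|u|\le b$.*

*Proof.* We compare $\mathbb Ee^{S-A}$ with $\mathbb Ee^{S'-A'}$. For the first claim the expectation is under the prior. For the second it is under the prior conditioned on $\theta(t)=u$.

In both cases $\theta$ is Gaussian. Its mean is $B^2$-Lipschitz and has norm at most $b$. Its coordinates have variance at most $2B^2$, and their increments over a time $h$ have variance at most $Bh$. It stays within distance one of its mean with probability at least $\exp(-B^{O(1)})$, by the Brownian small-ball estimate and, in the conditioned case, Anderson's inequality. Thus, for a constant $c_1$ independent of $c_0$,

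$$
\mathbb Ee^{S-A}\ge e^{-B^{c_1}},\qquad\mathbb Ee^{2S}\le e^{B^{c_1}},
$$

and the same holds for $S',A'$.

Let $G$ be the event that $\theta$ varies by at most $\Delta_0^{1/4}$ on every interval of length $4\Delta_0$. The Gaussian maximal inequality and a union bound give $\Pr(G^c)\le\exp(-\Delta_0^{-1/3})$ for large $c_0$. By Cauchy–Schwarz, $G^c$ then contributes a fraction at most $B^{-3}$ of either expectation. The same is true of $G\cap\{A>B^{c_1+1}\}$, because $A'\ge A/2$ on $G$. On the remaining event, the exponents differ by at most $(B+2B^{c_1+1})\Delta_0^{1/4}\le B^{-3}$. ∎

If $\Delta<\Delta_0$, the filter rebins at width $\Delta_0$. At a query it lets the last bin end at $t$, with width in $[\Delta_0,2\Delta_0)$. This requires holding back only the counts of the latest two bins. After $B$ is replaced by a fixed power of itself, the working chain is admissible for every $\Delta$.

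Up to the last bin's likelihood and a known normalization, $Z_t\varphi_t(u)$ equals $K(\mu,u)$. To obtain the probability $Z$ of the working record, append a step of variance $Q$. For the extended chain,

$$
(2\pi Q)^{d/2}K(\mu,0)=Z\,\mathbb E\bigl[e^{-|\theta(t)|^2/(2Q)}\mid\text{record}\bigr].
$$

The posterior density is at most $1/Z$ times the prior, whose variance is at most $B$. Hence $\mathbb E[e^{|\theta(t)-\mu|^2/(4B)}\mid\text{record}]\le2^{d/2}/Z$. By (10), $Z\ge e^{-B^6}$. Jensen's inequality bounds the posterior second moment by $B^{O(1)}$. A second use of it shows that, for some $Q=B^{O(1)}$, the expectation in the display lies in $[e^{-1/B^2},1]$.

Enlarging $B$ once more, it remains to compute $\log K(x,x')$ within $B^{-2}$, for a streamed admissible chain and $x,x'\in[-R,R]^d$.

### B. Domains

For $0\le h\le H$, assign to a chain the domain

$$
I_h=\begin{cases}[-R,R]^d&\text{type P},\\ [-B^{4(H-h)}R,\ R]&\text{type S, silent},\\ [-(H-h+1)R,\ R]&\text{type S, not silent}.\end{cases}
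$$

These sets decrease in $h$ and contain $[-R,R]^d$. The domain of a chain is contained in that of each of its parts. Call a junction *allowed* if its bin is nonempty or the whole chain is silent.

**Lemma 4.** *Cut an admissible chain at an allowed junction. If $h<H$ and $x,x'\in I_{h+1}$, the region $u\notin I_h$ contributes a fraction at most $\delta$ of (3).*

*Proof. High rates.* Suppose $|u|>R$ in type P, or $u>R$ in type S, where we set $\gamma=1$. Some channel then has mean $\lambda\ge e^{\gamma R}/B$. Since $\operatorname{Pois}(C;\lambda)\le2^Ce^{-\lambda/2}$ and $|x|,|x'|\le e^{O(b^2)}$, (10) bounds the fraction by

$$
2^BB^d\exp\{e^{O(b^2)}-e^{\gamma R}/(2B)\}\le\delta/2.
$$

This settles type P.

*Low rates, silent chain.* Let $I_{h+1}=[-X,R]$. By (10), the region $u<-B^4X$ contributes a fraction at most

$$
B\exp\{3B^5X^2-(B^4-1)^2X^2/(2B)\}\le\delta/2.
$$

*Low rates, nonempty junction.* Let $I_{h+1}=[-X,R]$, so that $X\ge R$. We bound the probability that $u<-X-R$. Raising an endpoint or a count multiplies the integrand of (2) by an increasing function. By (F2), the worst case is therefore $x=x'=-X$, with count one at the junction and zero elsewhere.

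Write $U=-X+\xi$ in (9), where $\xi$ is a bridge from $0$ to $0$. Let $\xi_*$ be its value at the junction, and let $A=\sum_j\omega_je^{U(s_j)}$. The probability is

$$
\frac{\mathbb E[e^{\xi_*-A};\ \xi_*<-R]}{\mathbb E\,e^{\xi_*-A}}.
$$

The numerator is at most $e^{-R}$. For the denominator, $\Pr\{-1\le\xi_*\le0\}\ge1/(5\sqrt B)$. Given such a value, each half of the bridge stays below $1$ with probability at least $1-e^{-2/B}\ge1/B$. On that event $A\le B^2e^{1-X}\le1$. The ratio is thus $O(B^{5/2}e^{-R})\le\delta/2$. ∎

### C. Polynomial approximation

Divide $I_h$ into unit cubes, with one exception. For a silent type S chain, divide the part to the left of $-8R$ into intervals $[-Y-Y/(8R),-Y]$, truncating the last one. In every case there are $b^{O(1)}$ cells.

**Lemma 5.** *Take an admissible chain and a product of two cells. Fix all but one of the $2d$ coordinates. In the remaining coordinate, $\log K$ is within $\delta$ of a polynomial of degree $R$.*

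*Proof.* If $F$ is holomorphic on a closed disc of radius $\rho$ and $|\operatorname{Re}F|\le M$, its Taylor coefficients satisfy $|F_n|\le2M\rho^{-n}$ for $n\ge1$. The degree-$R$ Taylor polynomial thus has error at most $M4^{-R}$ within distance $\rho/4$ of the center.

For a unit cell take $F=\log K$ and $\rho=2$. Theorem 1 and (10) give $M=e^{O(b^2)}$.

For a geometric cell take $F=\log\tilde K$ and $\rho=Y/(4R)$. The chain of $\tilde K$ is admissible. So (6), (10) and the upper bound in (4), which holds for all $y$, again give $M=e^{O(b^2)}$. By (5), replacing $K$ by $\tilde K$ costs $O(B^2e^{-R})$. Since $R\ge b^3$, the total error is below $\delta$. ∎

Let $\mathcal I_j$ be Chebyshev interpolation of degree $R$ in coordinate $j$. Its norm is at most $R+1$. Put $\Gamma=2d(R+2)^{2d}$. From

$$
1-\mathcal I_1\cdots\mathcal I_{2d}=\sum_j\mathcal I_1\cdots\mathcal I_{j-1}(1-\mathcal I_j)
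$$

and Lemma 5, tensor interpolation from node values of $\log K$ with error $\epsilon$ has uniform error at most

$$
\Gamma(\epsilon+\delta).\tag{14}
$$

### D. Integration

The integrand of (3) can be much narrower than a cell, so it is integrated adaptively.

**Lemma 6.** *Let $P$ be a rational polynomial of degree at most $D$, with $|P|\le M$ on $[0,1]^d$ and $D,M\ge2$. Suppose that $P$ is within $1$ of a convex function on this cube. For fixed $d$, one can compute $\log\int_{[0,1]^d}e^{-P}$ within $\delta$ in time polynomial in $D$, $\log M$, $\log(1/\delta)$ and the bit length of $P$.*

*Proof.* Let $P_*=\min P$. By (F3), the set $\{P\le P_*+1\}$ contains a cube of side $\Omega(1/(MD^2))$. Hence, for a level $\kappa=O(\log(MD/\delta))$ with $\kappa\ge1$, the region $\{P>P_*+\kappa\}$ carries a fraction at most $\delta/4$ of the integral.

We maintain a convex polytope $\Pi$ in the cube and a number $E$ with

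$$
\{P\le P_*+\kappa\}\subset\Pi\subset\{P\le P_*+E\}.
$$

Initially $\Pi$ is the cube and $E=2M$. While $E>8\kappa$, perform the following round.

Choose affine coordinates in which $\Pi$ contains a unit ball and has diameter $O(1)$. Such coordinates come from a simplex of largest volume on the vertices of $\Pi$. Because $\Pi$ contains the small cube above, the map can be rounded to $O(\log(MD))$ bits, so bit lengths do not accumulate over rounds.

Iterating (F3) in Taylor's formula gives

$$
|P(u+\xi)-P(u)|\le E\bigl(e^{2D^2|\xi|}-1\bigr)\qquad(u\in\Pi).
$$

Tile space by cubes of diameter about, and at most, $1/(40D^2)$. Only $O(D^{2d})$ tiles meet $\Pi$, and $P$ oscillates by at most $E/8$ on each. Sample $P$ at a point of $\Pi$ in each such tile. The smallest sample $P'$ lies in $[P_*,P_*+E/8]$. Keep the tiles whose sample is at most $P'+E/4$.

The kept tiles cover $\{P\le P_*+\kappa\}$, and $P\le P_*+E/2$ on them. Let the new $\Pi$ be the convex hull of their intersections with the original cube. Closeness to a convex function gives $P\le P_*+E/2+2\le P_*+3E/4$ on it. Replace $E$ by $3E/4$.

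After $O(\log M)$ rounds, $P$ varies by at most $8\kappa$ on $\Pi$. Factor out the value of $e^{-P}$ at one point of $\Pi$. Replace the remaining exponential by its Taylor polynomial of degree $O(\kappa)$, with relative error at most $\delta/4$, and integrate exactly over a triangulation of $\Pi$. ∎

### E. Merging

A *table of height $h$* for a chain stores, for each pair of cells of $I_h$, a polynomial of degree $R$ in each coordinate that is within $\epsilon_h$ of $-\log K$. Coefficients refer to rescaled cells and have $b^{O(1)}$ bits. For a single step, $-\log K$ is quadratic, so we may take $\epsilon_0=\delta$.

Consider two tables of height at most $h<H$ that meet at an allowed junction. We build a table of height $h+1$ for the merged chain. At each interpolation node $(x,x')$, restrict (3) to $I_h$ and split it along the common refinement of the two partitions.

On each piece, $-\log\ell$ is within $\delta$ of a polynomial of degree $b^{O(1)}$, computable in $Jb^{O(1)}$ operations. On pieces of at most unit size this is a Taylor polynomial. On longer pieces the exponential term is at most $Be^{-8R}$ and is dropped.

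The negative logarithm of the integrand is convex by (F1). We now have it to within $2\epsilon_h+\delta$, as a polynomial bounded by $\exp(b^{O(1)})$. If $2\epsilon_h+\delta\le1$, Lemma 6 integrates each piece. Adding the results in the log domain and using Lemma 4, we obtain the node value with error $2\epsilon_h+O(\delta)$. Interpolate and round. By (14), we may take

$$
\epsilon_{h+1}=\Gamma\bigl(2\epsilon_h+O(\delta)\bigr),\qquad\text{so that}\qquad\epsilon_H\le\exp\{O(b\log b)-b^2\}\le B^{-2}.
$$

This also verifies the condition $2\epsilon_h+\delta\le1$. A table occupies $b^{O(1)}$ bits, and a merge takes $Jb^{O(1)}$ bit operations.

### F. Proof of Theorem 2

Cut the working chain at its nonempty bins into silent *runs*. Apart from the initial step and at most two final steps, all steps and empty bins are identical. The table of a run is therefore obtained by repeated squaring, in $O(b)$ merges and with height at most $2\log_2B+O(1)$. These junctions are allowed because the run is silent.

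Completed runs enter a binary counter, which merges two adjacent blocks whenever they contain the same number of runs. The counter holds at most $1+\log_2B$ tables, together with the counts at the junctions between them. These junctions are allowed because their bins are nonempty.

A query forms the tables of the unfinished runs and merges them with copies of the stored tables. The final height is at most $4\log_2B+O(1)\le H$. The resulting table gives $\log K$ on $[-R,R]^{2d}$ within $B^{-2}$, as Subsection A requires. Each nonempty bin or query takes $O(b)$ merges, and the memory is $Jb^{O(1)}$ bits. ∎

## Appendix E. Wake-Up

This appendix proves Corollary 1. There are at most $B^2$ bins. Run the filter with $B'=4B^3$ in place of $B$, and subtract $2/B'$ from each estimated log predictive probability. Give probability zero to counts that would violate (7). For all other counts, the result $\hat p$ and the Bayes probability $p$ satisfy $e^{-4/B'}p\le\hat p\le p$. Summing over bins proves the first claim.

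It remains to prove (8) for exact Bayes. Let $X$ be the excess loss of the predictor that uses the rate $e^{\theta(j\Delta)}$ in bin $j$, with $\theta$ drawn from the prior. For any event $G$, Jensen's inequality bounds the Bayes excess loss by

$$
-\log\mathbb Ee^{-X}\le-\log\Pr(G)+\mathbb E[X\mid G].
$$

Let $G$ be the event that $\theta(0)$ and $\theta(L)$ are within $1$ of $\mu$, and that $\theta<\mu+2$ on $[0,L]$. The process $\mu+2-\theta$, killed at zero, has transition density

$$
g_{q_cs}(x-v)\bigl(1-e^{-2xv/(q_cs)}\bigr)=O(xv\,s^{-3/2}).
$$

The exact formula gives $\Pr(G)=\Omega(L^{-3/2})$.

Split $[0,L]$ at a time $s$, where the killed process has value $v$, and put $s'=\min(s,L-s)$. The longer part contributes $O(vL^{-3/2})$. The shorter part, integrated against $ve^{-v}$, contributes $O((1+s')^{-3/2})$. Therefore

$$
\mathbb E[e^{\theta(s)}\mid G]=O\bigl((1+s')^{-3/2}\bigr).
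$$

The silent bins thus add $O(1)$ to $\mathbb E[X\mid G]$, uniformly in $\Delta\le1$. In the window, $\theta$ is a free Brownian motion started within $1$ of $\mu$, so those bins add $O(1+N)$. ∎

## Appendix F. No Fixed Number of Registers

This appendix proves Proposition 2 by exhibiting many short records with different futures. Fix an integer $m>2\kappa$ and put $n=\lfloor B/(2m+2)\rfloor$. Take $q_c=1/n$, $V_0=0$, $\beta_1=0$ and $\mu=\log n$. Consider $m+1$ bins with counts $nc_j$, where $c_j\in[1,2]$.

Put $u_j=\theta(j)-\log n$. Stirling's formula and Laplace's method show that the log probability of the record is $-nF(c)+O(\log n)$, uniformly in $c$, where $u_0=0$ and

$$
F(c)=\min_u\sum_{j=1}^{m+1}\Bigl\{\tfrac12(u_j-u_{j-1})^2+e^{u_j}-c_ju_j+c_j\log c_j-c_j\Bigr\}.
$$

The objective is strongly convex. Hence $F$ is smooth, and $\partial F/\partial c_j=\log c_j-u_j$ at the minimizer.

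Set $c_1=\dots=c_m=3/2$, and let $s=c_{m+1}$ range over $(1,2)$. The minimizer satisfies

$$
u_{j+1}=2u_j-u_{j-1}+e^{u_j}-c_j\quad(j\le m),\qquad s=u_{m+1}-u_m+e^{u_{m+1}}.
$$

These equations express every $u_j$, and $s$, as an entire function of $u_1$. In particular, $u_1$ ranges over a nondegenerate interval. As $u_1\to\infty$, these functions satisfy $u_{j+1}/u_j\to\infty$. So $1,u_1,\dots,u_m$ are linearly independent, and by analyticity they remain so on that interval. Choose $s_0,\dots,s_m\in(1,2)$ for which the matrix $[u_j(s_l)-u_j(s_0)]_{l,j=1}^m$ is invertible.

Up to sign, this matrix is the Jacobian at $(3/2,\dots,3/2)$ of

$$
\Phi(c_1,\dots,c_m)=\bigl(F(c_1,\dots,c_m,s_l)-F(c_1,\dots,c_m,s_0)\bigr)_{l=1}^m.
$$

Thus $\Phi$ is bi-Lipschitz on a neighborhood of that point. The neighborhood contains $\Omega(n^{m/2})$ records of $m$ bins whose vectors $c$ are pairwise at least $n^{-1/2}$ apart.

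After such a record, the log ratio of the predictive probabilities of the counts $\lfloor ns_l\rfloor$ and $\lfloor ns_0\rfloor$ is $-n\Phi_l+O(\log n)$. Any two of the records therefore differ by $\Omega(\sqrt n)$ in one of these log ratios. A filter with error at most $B^{1/4}$ must give all of them different memory contents. With $\kappa\log B$ bits it has at most $B^\kappa=o(n^{m/2})$ states, which is a contradiction for large $B$. ∎

## References

[1] H. Qin and D. Wang, "Exponential wake-up overshoot in explicit Gaussian point-process filters," arXiv:2610.35958, 2026.

[2] D. L. Snyder, "Filtering and detection for doubly stochastic Poisson processes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] U. T. Eden, L. M. Frank, R. Barbieri, V. Solo, and E. N. Brown, "Dynamic analysis of neural encoding by point process adaptive filtering," *Neural Comput.*, vol. 16, 2004.

[4] R.-J. Lange, B. van Os, and D. van Dijk, "Implicit score-driven filters for time-varying parameter models," arXiv:2512.02744.

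[5] S. Donker van Heel, R.-J. Lange, B. van Os, and D. van Dijk, "Gradient-based filtering under misspecification: Stability and error bounds," arXiv:2502.05021.

[6] D. Brigo, B. Hanzon, and F. Le Gland, "Approximate nonlinear filtering by projection on exponential manifolds of densities," *Bernoulli*, vol. 5, 1999.

[7] Y. Harel, R. Meir, and M. Opper, "Optimal encoding and decoding for point process observations: An approximate closed-form filter," arXiv:1609.03519.

[8] G. Kitagawa, "Non-Gaussian state-space modeling of nonstationary time series," *J. Amer. Statist. Assoc.*, vol. 82, 1987.

[9] R. Frey, T. Schmidt, and L. Xu, "On Galerkin approximations for the Zakai equation with diffusive and point process observations," arXiv:1303.0975.

[10] L. E. Farmer, "The discretization filter: A simple way to estimate nonlinear state space models," *Quant. Econ.*, vol. 12, 2021.

[11] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. FOCS*, 2006.

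[12] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, 1992.

[13] J. Sjöstrand and W.-M. Wang, "Supersymmetric measures and maximum principles in the complex domain. Exponential decay of Green's functions," *Ann. Sci. École Norm. Sup.*, vol. 32, 1999.

[14] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[15] S. Särkkä and Á. F. García-Fernández, "Temporal parallelization of Bayesian smoothers," arXiv:1905.13002.

[16] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[18] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *J. Multivariate Anal.*, vol. 10, 1980.

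[19] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, vol. 11, 1974.
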